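# Counting stationary points of elliptic optimal control problems with a bilinear state equation: the sharp exponent d/6

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tracking problem for $-\Delta u+qu=f$ on a convex polygonal domain in dimension $d\in\{2,3\}$, with a box constrained control $q$ and Tikhonov parameter $\alpha$. Let $F$ and $\rho$ bound the $L^2$-norms of the source and of the tracking residual, and let $\Lambda=F\rho/\alpha\ge1$. We prove that every stationary control with residual at most $\rho$ satisfies a global quadratic growth inequality, up to $O(\Lambda^{d/6})$ cell averages of the state. Its Morse index is therefore $O(\Lambda^{d/6})$, and at most $\exp(C\Lambda^{d/6}\log(2\Lambda/\varepsilon))$ such controls are pairwise $\varepsilon$-apart. On sufficiently fine finite element meshes, that many semidefinite programs approximate all their discrete counterparts. For large $\Lambda$, the exponent $d/6$ is attained by stationary controls whenever $\alpha F^2\le c_0\rho^4$, and by strict local solutions when $\alpha F^2=c_0\rho^4$.

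## 1. Introduction

This paper concerns the set of all stationary points of the problem

$$
\begin{gathered}
\text{Minimize } J(q,u)=\tfrac12\|u-u_d\|^2+\tfrac\alpha2\|q-q_d\|^2\quad\text{subject to}\\
-\Delta u+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad 0<a\le q\le b .
\end{gathered}\tag{P}
$$

Kröner and Vexler [14] derived finite element error estimates for (P). As the problem is nonconvex, they fix one local solution and assume a second-order sufficient condition there. Later work on bilinear problems proceeds in the same way, see, e.g., [5, 17]. By [14, Remark 2.21], the condition holds if $\|f\|\,\|\bar u-u_d\|/\alpha$ is small. We ask what happens when this number is large. In how many directions can the condition fail, how many local solutions can there be, and how can all of them be found?

Nonuniqueness for nonlinear tracking problems was established in [6, 18]. For semilinear equations, [1] shows that a stationary point with a small adjoint state is globally optimal. Lower bounds for the optimal value of bilinear problems are obtained from McCormick relaxations in [13, 16, 19] and from semidefinite relaxations in [10]. A general complete search method in Hilbert space is analyzed in [12]. We know of no earlier result that determines how the number of stationary points of such a problem grows with the data.

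Let $\|f\|\le F$, consider the stationary controls with $\|\bar u-u_d\|\le\rho$, and let $\Lambda=F\rho/\alpha\ge1$. The usual compactness argument confines the nonconvexity to $O(\Lambda^{d/2})$ directions, see Remark 2.5. We show that the correct number is the cube root of this. On convex polygonal domains, with no sign condition on the data, no second-order condition and no assumption on the active sets, we prove the following.

- Each such $\bar q$ satisfies a quadratic growth inequality on the whole admissible set, up to $C\Lambda^{d/6}$ cell averages of the state (Theorem 5.1).
- The index of $\bar q$ is at most $C\Lambda^{d/6}$. At most $\exp(C\Lambda^{d/6}\log(2\Lambda/\varepsilon))$ of these controls are pairwise $\varepsilon$-apart in $L^2$ (Corollary 5.2).
- For mesh sizes $h\le c\Lambda^{-4}$, the same number of semidefinite programs approximates every discrete stationary control with residual at most $\rho$. For fixed data with $q_d\in H^1$, this solves (P) globally to accuracy $\varepsilon$ by programs whose number and size are polynomial in $1/\varepsilon$ (Theorem 5.5, Corollary 5.6).
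- If $\Lambda$ is large and $\alpha F^2\le c_0\rho^4$, there are smooth data with a stationary control of index at least $c\Lambda^{d/6}$ and with $\exp(c\Lambda^{d/6})$ well separated stationary controls. If $\alpha F^2=c_0\rho^4$, there are data with that many strict local solutions (Theorem 6.1).

The exponent comes from an interplay of the bilinear term with the constraints. The control can move freely only where $|\bar u\bar z|\lesssim\alpha$, with $\bar z$ the adjoint state. Nonconvexity on a length scale $r$ then requires both $\bar u$ and $\bar z$ to be nearly flat on that scale, and so of size $r^2$. The solution operator contributes another factor $r^2$, which leads to $r^6\approx1/\Lambda$.

Several tools are borrowed. Adaptive dyadic partitions go back to Birman and Solomyak [3], and local length scales of this kind are used for Schrödinger operators in [8, 20]. Determining cell averages appear in [9]. An exact expansion of the cost is the starting point of [1], and our relaxation is a low-order moment relaxation in the sense of [15]. The examples use the gluing of distant bumps, as in [2], and exponential weights, as in [7].

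Sections 2 and 3 introduce the continuous and discrete problems. Section 4 contains the central weighted inequality. The upper bounds and the algorithm follow in Section 5, and the examples in Section 6.

## 2. Optimal control problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_p$ for the $L^p$-norm, and $\|\cdot\|_{m,p}$ for the $W^{m,p}$-norm.

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, convex and polygonal. Moreover, $0<a<b$, $\alpha>0$, $f,u_d\in L^2(\Omega)$ and $q_d\in L^\infty(\Omega)$. The numbers $F\ge\|f\|$ and $\rho>0$ satisfy $\Lambda:=F\rho/\alpha\ge1$.

The last condition can always be met by enlarging $\rho$. Constants $c,C>0$ depend only on $\Omega$, $a$, $b$ and $\|q_d\|_\infty$, and $A\asymp B$ means $cB\le A\le CB$. We set $Q_{\rm ad}=\{q\in L^2(\Omega):a\le q\le b\}$. The following fact is standard, see [11].

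**Proposition 2.2.** *For $q\in Q_{\rm ad}$ and $w\in L^2(\Omega)$, the solution $y\in H^1_0(\Omega)$ of $-\Delta y+qy=w$ satisfies $\|y\|\le\|w\|/a$ and $\|y\|_{2,2}\le C_0\|w\|$.*

Let $S(q)$ be the state belonging to $q$, and let $j(q)=J(q,S(q))$. For $\bar q\in Q_{\rm ad}$ define $\bar u=S(\bar q)$, the adjoint state $\bar z\in H_0^1(\Omega)$ and the gradient $g$ by

$$-\Delta\bar z+\bar q\bar z=\bar u-u_d,\qquad g=\alpha(\bar q-q_d)-\bar u\bar z .$$

The second derivative of $j$ is

$$j''(\bar q)(p,p)=\|v\|^2+\alpha\|p\|^2-2(\bar zp,v),\quad\text{where } v\in H_0^1(\Omega),\ -\Delta v+\bar qv=-\bar up.\tag{2.1}$$

**Definition 2.3.** The control $\bar q$ is *stationary* if $(g,q-\bar q)\ge0$ for all $q\in Q_{\rm ad}$, that is, if $\bar q=P_{[a,b]}(q_d+\bar u\bar z/\alpha)$. Its *index* is the largest dimension of a subspace of $\{p\in L^2(\Omega):gp=0\text{ a.e.}\}$ on which $j''(\bar q)$ is negative semidefinite. We denote by $\mathcal S_\rho$ the set of stationary controls with $\|\bar u-u_d\|\le\rho$.

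A global solution exists, and every local solution in the sense of $L^2$ is stationary, see [14]. If $\rho\ge F/a+\|u_d\|$, then $\mathcal S_\rho$ contains all stationary controls. We fix

$$\kappa=\frac1{8(b+\|q_d\|_\infty+2)} .$$

**Lemma 2.4.** *Let $\bar q$ be stationary, $q\in Q_{\rm ad}$, $p=q-\bar q$ and $v=S(q)-\bar u$. Then $-\Delta v+qv=-\bar up$ and*

$$j(q)-j(\bar q)=\tfrac12\|v\|^2+\tfrac\alpha2\|p\|^2+(g,p)-(\bar zp,v),\tag{2.2}$$

$$\tfrac\alpha8\|p\|^2+(g,p)\ge\kappa\int_\Omega(\alpha+|\bar u\bar z|)\,p^2 .\tag{2.3}$$

*Proof.* The equation for $v$ is the difference of the two state equations. Testing it with $\bar z$ gives $(\bar u-u_d,v)=-(\bar u\bar z,p)-(\bar zp,v)$, and (2.2) follows by expanding the squares. Stationarity gives $gp=|g||p|\ge|g|p^2/(b-a)$ a.e. Together with $|\bar u\bar z|\le|g|+\alpha(b+\|q_d\|_\infty)$, this proves (2.3). ∎

**Remark 2.5.** Since $\|\bar z\|_\infty\le C\rho$, identity (2.2) yields

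$$j(q)-j(\bar q)\ge\tfrac\alpha4\|p\|^2-C\tfrac{\rho^2}\alpha\|v\|^2 .$$

The part of $v$ orthogonal to the first $n$ Dirichlet eigenfunctions has norm at most $Cn^{-2/d}F\|p\|$. Absorbing it in this way requires $n\asymp\Lambda^{d/2}$.

## 3. Discretization

Let $\{\mathcal T_h\}$ be a quasi-uniform family of simplicial meshes with $h\le1$. Constants in discrete statements may depend on the mesh regularity. Let $V_h\subset H_0^1(\Omega)$ be the space of linear finite elements, with nodal interpolation $I_h$. Let $Q_h$ be the space of cellwise constants, with $L^2$-projection $\pi_h$. For $(q,u)\in Q_h\times V_h$ put

$$R(\varphi)=(\nabla u,\nabla\varphi)+(qu,\varphi)-(f,\varphi).$$

The discrete problem $(P_h)$ is to minimize $J(q,u)$ subject to $q\in Q_{\rm ad}\cap Q_h$ and $R(\varphi)=0$ for all $\varphi\in V_h$. Its solution operator and reduced cost are denoted by $S_h$ and $j_h$.

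The Galerkin approximation $y_h$ of $y$ in Proposition 2.2 satisfies, see [4],

$$\|y_h\|\le\|w\|/a,\qquad\|y-y_h\|\le Ch^2\|w\|,\qquad\|y-y_h\|_\infty\le Ch^{1/2}\|w\|.\tag{3.1}$$

Since $v\in V_h$ is affine on each cell $K$, the interpolation estimate gives

$$\|\omega v-I_h(\omega v)\|_{H^1(K)}\le Ch\|\omega\|_{2,\infty}\|v\|_{H^1(K)}.\tag{3.2}$$

Let $\bar u_h,\bar z_h$ be the discrete state and adjoint state of $\bar q_h$. We define discrete stationarity and the set $\mathcal S_{\rho,h}$ as before, using $g_h=\pi_h(\alpha(\bar q_h-q_d)-\bar u_h\bar z_h)$. For *arbitrary* $(q,u)\in Q_h\times V_h$, with $p=q-\bar q_h$ and $v=u-\bar u_h$, the computation in Lemma 2.4 gives

$$R(\varphi)=(\nabla v,\nabla\varphi)+(qv,\varphi)+(\bar u_hp,\varphi)\qquad\forall\varphi\in V_h,\tag{3.3}$$

$$J(q,u)-j_h(\bar q_h)=R(\bar z_h)+\tfrac12\|v\|^2+\tfrac\alpha2\|p\|^2+(g_h,p)-(\bar z_hp,v).\tag{3.4}$$

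We regard these expressions as polynomials in the coefficients of $(q,u)$.

**Definition 3.1.** A *relaxed point* is a linear functional $E$ on the polynomials of degree at most three in $(q,u)$ such that

$$E[1]=1,\quad E[(q_K-a)w^2]\ge0,\quad E[(b-q_K)w^2]\ge0,\quad E[R(\varphi)w]=0$$

for all $K\in\mathcal T_h$, all $\varphi\in V_h$ and all affine polynomials $w$.

Evaluation at a feasible pair of $(P_h)$ is a relaxed point. The conditions are linear equations and linear matrix inequalities. Minimizing a linear function of $E$ over the relaxed points is thus a semidefinite program of size polynomial in $1/h$.

**Lemma 3.2.** *Let $E$ be a relaxed point and $P$ a nonnegative polynomial of degree at most two. Then $E[P]\ge0$ and $0\le E[q_KP]\le bE[P]$. Moreover, $E[(q_K-a)(b-q_K)]\ge0$.*

*Proof.* The polynomial $P$ is a sum of squares of affine polynomials. Hence $E[(q_K-a)P]\ge0$ and $E[(b-q_K)P]\ge0$, which give the first assertions. The last follows from
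$$(b-a)(q_K-a)(b-q_K)=(q_K-a)(b-q_K)^2+(b-q_K)(q_K-a)^2.\qquad∎$$

## 4. Auxiliary estimates

Fix a cube $D_0\supset\Omega$ of side length at least one. A *dyadic partition* is a finite partition of $D_0$ into dyadic subcubes. The associated operator $\Pi$ replaces a function, extended by zero outside $\Omega$, by its mean value on each cube.

Let $u,z\in H^2(\mathbb R^d)$ have norms bounded by a constant $C$. Let $\tau\in(0,1]$ and $W=\tau+|uz|$. A parameter $\theta\in(0,1]$ will be fixed in Proposition 4.4. Until then, constants do not depend on it unless indicated.

### 4.1. A local length scale

Let $d\mu=(\theta^{-2}+|\nabla^2u|^2+|\nabla^2z|^2)\,dx$. Define $r(x)>0$ and $B_x=B(x,r(x))$ by

$$r(x)^{6-d}\,\mu(B_x)=\theta\tau,\tag{4.1}$$

and set

$$e(x)=\frac{\sqrt{\theta\tau}}{r(x)},\qquad U(x)=e(x)+\sup_{B_x}|u|,\qquad Z(x)=e(x)+\sup_{B_x}|z| .$$

**Lemma 4.1.** *The function $r$ is 1-Lipschitz, and*

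$$r\le\theta^{1/2}\tau^{1/6},\qquad r^2\le\theta e,\qquad e\le U,Z\le C.\tag{4.2}$$

*If $|x-y|\le r(x)/2$, then each of $r,e,U,Z$ has comparable values at $x$ and $y$.*

*Proof.* The inclusion $B_x\subset B(y,r(x)+|x-y|)$ implies $r(y)\le r(x)+|x-y|$. From (4.1) we get $r^6\le\theta^3\tau$, which gives the first two bounds. The third follows from $e^2=r^{4-d}\mu(B_x)\le C$ and $H^2\hookrightarrow L^\infty$.

We also have $r^{2-d/2}\|\nabla^2u\|_{L^2(B_x)}\le e$. Thus $u$ differs on $B_x$ from an affine function by at most $Ce(x)$. It follows that $U(x)\asymp e(x)+\sup_{B'}|u|$ for every ball $B'\subset B_x$ of comparable radius. If $|x-y|\le r(x)/2$, then $r(y)\asymp r(x)$, and $B'=B(y,r(x)/2)$ lies in both $B_x$ and $B_y$. The same argument applies to $Z$. ∎

The next lemma is the source of the exponent. The two factors on its right-hand sides are reciprocal to each other.

**Lemma 4.2.** *For every $x$ and all $\varphi\in H_0^1(B_x)$,*

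$$\int\frac{z^2}W\varphi^2\le C\theta\,\frac{Z(x)^2}{U(x)^2}\|\nabla\varphi\|^2,\qquad\int\frac{u^2}W\varphi^2\le C\theta\,\frac{U(x)^2}{Z(x)^2}\|\nabla\varphi\|^2 .$$

*Proof.* By symmetry it suffices to prove the first estimate. We omit the argument $x$ and put $t=\tau/Z$. The function $s\mapsto s^2/(\tau+|u|s)$ is increasing for $s\ge0$, so

$$\frac{z^2}W\le\frac Z{t+|u|}\quad\text{on }B_x.\tag{4.3}$$

We rescale to the unit ball. Let $w(\xi)=u(x+r\xi)$, and let $G$ be the mean value of $\nabla w$. Then $\|\nabla^2w\|\le e$. The Poincaré and Sobolev inequalities give $\|\nabla w-G\|_4\le Ce$ and $\operatorname{osc}w\le C(|G|+e)$. Consequently,

$$U^2\le C\big(w^2+|\nabla w|^2+|\nabla w-G|^2+e^2\big)\quad\text{a.e.}$$

We multiply by $\varphi^2/(t+|w|)$ and integrate. The first term contributes at most $C\|\nabla\varphi\|^2$, since $w$ is bounded. The last two contribute at most $Ce^2t^{-1}\|\nabla\varphi\|^2$, since $\|\varphi\|_4\le C\|\nabla\varphi\|$.

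For the second term let $L(s)=\operatorname{sgn}(s)\log(1+|s|/t)$, so that $|L(w)|\le C\log(2/\tau)$. Integration by parts yields

$$\int\frac{|\nabla w|^2\varphi^2}{t+|w|}=-\int L(w)\big(\varphi^2\Delta w+2\varphi\nabla\varphi\cdot\nabla w\big)\le C\log\tfrac2\tau\,\big(\|\Delta w\|+\|\nabla w\|_4\big)\|\nabla\varphi\|^2 .$$

By scaling, $\|\Delta w\|+\|\nabla w\|_4\le C(r^{2-d/2}+r^{1-d/4})\le C\tau^{1/24}$. This term is therefore also bounded by $C\|\nabla\varphi\|^2$.

Scaling back and using (4.3), we obtain

$$\int\frac{z^2}W\varphi^2\le C\frac{Zr^2}{U^2}\Big(1+\frac{e^2Z}\tau\Big)\|\nabla\varphi\|^2=C\frac{Z^2}{U^2}\Big(\frac{r^2}Z+\theta\Big)\|\nabla\varphi\|^2 .$$

Finally, $r^2/Z\le\theta$ by (4.2). ∎

### 4.2. A weighted inequality

Let $\mathcal W$ consist of the maximal dyadic cubes $A\subset D_0$ with $\operatorname{diam}A\le r(x_A)/4$, where $x_A$ is the center of $A$.

**Lemma 4.3.** *The family $\mathcal W$ is a dyadic partition with at most $C_\theta\tau^{-d/6}$ cubes. The doubled cubes $2A$ lie in $B_{x_A}$ and have bounded overlap. On $2A$ we have $r\asymp\operatorname{diam}A$.*

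*Proof.* As $r$ has a positive minimum on $D_0$, the family is a finite partition. It does not contain $D_0$, since $r\le1$. The parent of $A\in\mathcal W$ violates the defining condition, so Lipschitz continuity gives $\operatorname{diam}A\ge r(x_A)/9$. Since $|y-x_A|\le r(x_A)/4$ for $y\in2A$, the assertions on $2A$ follow.

There are at most $Cs^{-d}$ cubes of side $s$ in $\mathcal W$. Their balls $B_{x_A}$ have radii comparable to $s$, have bounded overlap, and lie in a fixed bounded set. By (4.1), each has $\mu$-measure at least $c\theta\tau s^{d-6}$. Their number is thus also at most $C_\theta s^{6-d}/\tau$. We use the first bound for $s\ge\tau^{1/6}$ and the second for $s<\tau^{1/6}$, and sum the two geometric series. ∎

We now return to unnormalized functions.

**Proposition 4.4.** *There are an integer $N\le C\Lambda^{d/6}$ and a number $M=C\rho^2/\alpha$ with the following property. Let $u,z\in H^2(\Omega)$ satisfy $\|u\|_{2,2}\le C_0F$ and $\|z\|_{2,2}\le C_0\rho$. Then there are a dyadic partition with at most $N$ cubes and a smooth $\omega\ge0$ with $\|\omega\|_{2,\infty}\le C\rho^2/\alpha$ such that*

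$$(zp,v)+\frac{c\alpha}{F^2}\|\nabla v\|^2\le\kappa\int_\Omega(\alpha+|uz|)p^2+(\nabla v,\nabla(\omega v))+(up,\omega v)+M\|\Pi v\|^2\tag{4.4}$$

*for all $p\in L^2(\Omega)$ and $v\in H_0^1(\Omega)$.*

*Proof.* Divide (4.4) by $F\rho$, and replace $u,v,z,\omega$ by $u/F$, $v/F$, $z/\rho$, $F\omega/\rho$. This reduces the assertion to $F=\rho=1$ and $\alpha=\tau=1/\Lambda$. Extend $u$ and $z$ to $H^2(\mathbb R^d)$, and extend $v$ by zero.

For $A\in\mathcal W$ choose a smooth $\eta_A\ge0$ supported in $2A$, equal to one on $A$, with $|\nabla^k\eta_A|\le Cr^{-k}$ for $k\le2$. Put

$$\omega=\sum_{A\in\mathcal W}\frac{Z(x_A)^2}{U(x_A)^2}\,\eta_A .$$

Lemmas 4.1 and 4.3 give $\omega\asymp Z^2/U^2$ and $|\nabla^k\omega|\le C\omega r^{-k}$ on $D_0$. By (4.2),

$$\omega\ge ce^2\ge c\theta\tau,\qquad\frac\omega{r^2}\le\frac C{e^2r^2}=\frac C{\theta\tau}.\tag{4.5}$$

Let $X=\int\omega|\nabla v|^2$ and $Y=\int\omega r^{-2}v^2$. We apply Lemma 4.2 to $\eta_Av$ and sum over $A$. This gives

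$$\int\frac{z^2+\omega^2u^2}W\,v^2\le C\theta(X+Y).$$

By Young's inequality,

$$|(zp,v)|+|(up,\omega v)|\le\kappa\int Wp^2+\frac{C\theta}\kappa(X+Y),\qquad(\nabla v,\nabla(\omega v))\ge\tfrac34X-CY .$$

Fix $\theta$ so that $C\theta/\kappa\le1/4$. Then

$$(zp,v)+\tfrac12X\le\kappa\int Wp^2+(\nabla v,\nabla(\omega v))+(up,\omega v)+C'Y .$$

Divide every $A\in\mathcal W$ into $2^{kd}$ equal cubes, and let $\Pi$ belong to the resulting partition. Poincaré's inequality on these cubes and (4.5) give

$$Y\le C4^{-k}X+C\tau^{-1}\|\Pi v\|^2 .$$

Fix $k$ with $C'C4^{-k}\le1/4$. The remaining term $X/4$ on the left is at least $c\tau\|\nabla v\|^2$, which proves (4.4). The bound on $\omega$ follows from (4.5), and the number of cubes from Lemma 4.3. ∎

## 5. Upper bounds

Throughout this section, $N$ and $M$ are the numbers from Proposition 4.4.

### 5.1. The continuous problem

**Theorem 5.1.** *Let Assumption 2.1 hold. For every $\bar q\in\mathcal S_\rho$ there is a dyadic partition with at most $N\le C\Lambda^{d/6}$ cubes such that*

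$$j(q)\ge j(\bar q)+\frac\alpha4\|q-\bar q\|^2-M\|\Pi(S(q)-S(\bar q))\|^2\qquad\forall q\in Q_{\rm ad}.\tag{5.1}$$

*In particular, $\bar q$ is the unique global minimizer among the admissible controls whose states have the same cell averages.*

*Proof.* Apply Proposition 4.4 to $\bar u,\bar z$, with $p$ and $v$ as in Lemma 2.4. Testing the equation for $v$ with $\omega v$ gives

$$(\nabla v,\nabla(\omega v))+(\bar up,\omega v)=-(qv,\omega v)\le0 .$$

Hence

$$(\bar zp,v)\le\kappa\int_\Omega(\alpha+|\bar u\bar z|)p^2+M\|\Pi v\|^2.\tag{5.2}$$

We insert this into (2.2) and use (2.3). ∎

**Corollary 5.2.** *Under Assumption 2.1 the following hold.*

*(i) Every $\bar q\in\mathcal S_\rho$ has index at most $C\Lambda^{d/6}$.*

*(ii) For $\varepsilon\in(0,1]$, a subset of $\mathcal S_\rho$ with pairwise $L^2$-distances at least $\varepsilon$ has at most $\exp\big(C\Lambda^{d/6}\log(2\Lambda/\varepsilon)\big)$ elements. In particular, $\mathcal S_\rho$ has Hausdorff dimension at most $C\Lambda^{d/6}$.*

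*Proof.* (i) Estimate (5.2) holds, with the same proof, for the pair $(p,v)$ in (2.1). If $gp=0$, then $\kappa(\alpha+|\bar u\bar z|)p^2\le\alpha p^2/8$. Therefore $j''(\bar q)(p,p)\ge\frac34\alpha\|p\|^2$ whenever in addition $\Pi v=0$. These are at most $N$ linear conditions on $p$.

(ii) A dyadic partition with at most $N$ cubes corresponds to a tree with fewer than $2N$ nodes, which is described by one bit per node. So there are at most $4^N$ such partitions. Suppose that $q_1,q_2\in\mathcal S_\rho$ have the same partition. Adding their inequalities (5.1) gives

$$\|q_1-q_2\|\le C\frac\rho\alpha\,\|\Pi S(q_1)-\Pi S(q_2)\| .$$

The points $\Pi S(q)$ lie in a ball of radius $F/a$ in a space of dimension at most $N$. A comparison of volumes bounds the number of elements by $4^N(1+C\Lambda/\varepsilon)^N$. ∎

### 5.2. The discrete problem

Inequality (4.4) is quadratic in $(p,v)$ and does not use the state equation. This allows us to extend Theorem 5.1 to relaxed points.

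**Theorem 5.3.** *There is $c>0$ such that the following holds for $h\le c\Lambda^{-4}$. For every $\bar q_h\in\mathcal S_{\rho,h}$ there is a dyadic partition with at most $N$ cubes such that all relaxed points satisfy*

$$E[J]\ge j_h(\bar q_h)+\frac\alpha4E\|q-\bar q_h\|^2-M\,E\|\Pi(u-\bar u_h)\|^2.\tag{5.3}$$

*In particular, (5.1) and Corollary 5.2(ii) hold for $(P_h)$, with constants independent of $h$.*

*Proof.* Let $\hat u,\hat z$ be the exact solutions with coefficient $\bar q_h$ and right-hand sides $f$ and $\bar u_h-u_d$. Their Galerkin approximations are $\bar u_h$ and $\bar z_h$. We apply Proposition 4.4 to $\hat u,\hat z$, and write $p=q-\bar q_h$ and $v=u-\bar u_h$.

By (3.1) and $H^2\hookrightarrow C^{0,1/2}$,

$$|\pi_h(\bar u_h\bar z_h)-\hat u\hat z|\le Ch^{1/2}F\rho\le\alpha .$$

Hence $\alpha+|\hat u\hat z|\le|g_h|+\alpha/(8\kappa)$. On a cell where $g_h\ne0$, the control $\bar q_h$ lies at the corresponding bound. Lemma 3.2 then gives $E[g_hp]\ge|g_h|E[p^2]/(b-a)$ on every cell. Therefore

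$$E\Big[\tfrac\alpha8\|p\|^2+(g_h,p)\Big]\ge\kappa\,E\int_\Omega(\alpha+|\hat u\hat z|)p^2.\tag{5.4}$$

Let $\varphi=I_h(\omega v)$. In the three inner products in (4.4), replace $\hat u,\hat z,\omega v$ by $\bar u_h,\bar z_h,\varphi$. By (3.1) and (3.2), the total error is at most

$$Ch^{1/2}\Lambda^2\alpha\big(\|p\|^2+F^{-2}\|\nabla v\|^2\big).$$

For $h\le c\Lambda^{-4}$ we thus have, for all $(p,v)\in Q_h\times V_h$,

$$(\bar z_hp,v)+\frac{c'\alpha}{F^2}\|\nabla v\|^2\le\kappa\int_\Omega(\alpha+|\hat u\hat z|)p^2+\frac\alpha8\|p\|^2+(\nabla v,\nabla\varphi)+(\bar u_hp,\varphi)+M\|\Pi v\|^2.\tag{5.5}$$

Both sides are quadratic polynomials, so $E$ preserves this inequality.

Since $\varphi$ is affine in $u$, we have $E[R(\varphi)]=0$. By (3.2) and $\omega\ge0$, the quadratic polynomial $(v,\varphi)_K+Ch\rho^2\alpha^{-1}\|v\|_{H^1(K)}^2$ is nonnegative. Hence (3.3) and Lemma 3.2 yield

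$$E\big[(\nabla v,\nabla\varphi)+(\bar u_hp,\varphi)\big]=-\sum_KE\big[q_K(v,\varphi)_K\big]\le Ch\Lambda^2\frac\alpha{F^2}\,E\|\nabla v\|^2 .$$

This term is absorbed by the left side of (5.5). Applying $E$ to (3.4) and using (5.4) and (5.5) proves (5.3). ∎

In the next statements, $C_*$ may depend on all the data, but not on $h$ or $\varepsilon$. The following error estimate needs no second-order condition.

**Corollary 5.4.** *Let $q_d\in H^1(\Omega)$ and $h\le c\Lambda^{-4}$. For all $\bar q\in\mathcal S_\rho$ and $\bar q_h\in\mathcal S_{\rho,h}$ there is a dyadic partition with at most $2N$ cubes such that*

$$\|\bar q-\bar q_h\|\le C_*h+C\frac\rho\alpha\|\Pi(\bar u-\bar u_h)\| .$$

*Proof.* Take the common refinement of the two partitions. The projection formula gives $\bar q,g\in H^1(\Omega)$. Since $(g,\pi_h\bar q-\bar q)=(g-\pi_hg,\pi_h\bar q-\bar q)$, identity (2.2) gives $j(\pi_h\bar q)-j(\bar q)\le C_*h^2$. By (3.1) we also have $|j-j_h|\le C_*h^2$ on $Q_{\rm ad}$ and

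$$\|S(\bar q_h)-\bar u_h\|+\|S_h(\pi_h\bar q)-\bar u\|\le C_*h .$$

Now add (5.1) at $q=\bar q_h$ and its discrete version at $q=\pi_h\bar q$. ∎

### 5.3. Computation of all stationary controls

Let $\varepsilon\in(0,1]$ and $\delta^2=\alpha\varepsilon^2/(32M)$. For every dyadic partition with at most $N$ cubes, choose a $\delta$-net of the ball of radius $F/a$ in the range of $\Pi$. A cubic lattice in orthonormal coordinates provides one with at most $(C\Lambda/\varepsilon)^N$ points. For every point $y$ of this net, solve

$$\text{minimize}\quad E\big[J(q,u)+2M\|\Pi u-y\|^2\big]\quad\text{over all relaxed points}\tag{5.6}$$

to within $\alpha\varepsilon^2/8$ of the infimum, and record the control $E[q]\in Q_{\rm ad}\cap Q_h$.

**Theorem 5.5.** *Let $h\le c\Lambda^{-4}$. This procedure solves at most $\exp\big(C\Lambda^{d/6}\log(2\Lambda/\varepsilon)\big)$ semidefinite programs, each of size polynomial in $1/h$. Every $\bar q_h\in\mathcal S_{\rho,h}$ lies within $L^2$-distance $\varepsilon$ of a recorded control.*

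*Proof.* The number of programs is at most $4^N(C\Lambda/\varepsilon)^N$. Given $\bar q_h$, take its partition from Theorem 5.3 and a net point with $\|y-\Pi\bar u_h\|\le\delta$. Evaluation at $(\bar q_h,\bar u_h)$ shows that the infimum in (5.6) is at most $j_h(\bar q_h)+2M\delta^2$.

We have $\|\Pi(u-\bar u_h)\|^2\le2\|\Pi u-y\|^2+2\delta^2$. By (5.3), the objective at any relaxed point is therefore at least

$$j_h(\bar q_h)+\tfrac\alpha4E\|q-\bar q_h\|^2-2M\delta^2 .$$

The computed point thus satisfies $E\|q-\bar q_h\|^2\le\varepsilon^2$. Since $E$ is nonnegative on squares, $\|E[q]-\bar q_h\|^2\le E\|q-\bar q_h\|^2$. ∎

**Corollary 5.6.** *Let in addition $q_d\in H^1(\Omega)$ and $\rho\ge F/a+\|u_d\|$. Then the recorded control $q_h$ with the smallest value of $j_h$ satisfies*
$$j(q_h)\le\min_{Q_{\rm ad}}j+C_*(h+\varepsilon).$$

*Proof.* A global solution of $(P_h)$ belongs to $\mathcal S_{\rho,h}$. If $\bar q$ is a global solution of (P), the proof of Corollary 5.4 gives $\min j_h\le j_h(\pi_h\bar q)\le j(\bar q)+C_*h^2$. The assertion follows from Theorem 5.5, the bound $|j-j_h|\le C_*h^2$, and the Lipschitz continuity of $j$ on $Q_{\rm ad}$ in $L^2$. ∎

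For fixed data and $h\asymp\varepsilon$, both the number and the size of the programs are polynomial in $1/\varepsilon$. This is a worst-case guarantee rather than a practical method, and the mesh condition has not been optimized.

## 6. Examples attaining the exponent

**Theorem 6.1.** *Let $q_d=(a+b)/2$. There are $c_0,c,\varepsilon_0,\Lambda_0>0$, depending only on $\Omega,a,b$, such that the following holds whenever $\Lambda=F\rho/\alpha\ge\Lambda_0$.*

*(I) If $\alpha F^2\le c_0\rho^4$, there are $f,u_d\in C_c^\infty(\Omega)$ with $\|f\|\le F$ and $\|u_d\|\le\rho$ for which $\mathcal S_\rho$ contains a control of index at least $c\Lambda^{d/6}$, as well as at least $\exp(c\Lambda^{d/6})$ controls with pairwise $L^2$-distances at least $\varepsilon_0$.*

*(II) If $\alpha F^2=c_0\rho^4$, there are smooth data with the same bounds for which $\mathcal S_\rho$ contains at least $\exp(c\Lambda^{d/6})$ strict local solutions with pairwise $L^2$-distances at least $\varepsilon_0$. Each satisfies $j(q)\ge j(\bar q)+\frac\alpha4\|q-\bar q\|^2$ for all admissible $q$ in an $L^2$-neighborhood of $\bar q$.*

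### 6.1. The data

We work on $D=\Omega/\ell$ for small $\ell>0$ and identify functions on $\Omega$ and $D$. Derivatives and norms refer to $D$ unless stated otherwise. Let $\beta=(b-a)/2$. The construction has parameters $T>0$, $m>0$, an integer $\lambda\ge3$, and radii $0<2\delta<s<1/8$. All of them will be fixed independently of $\ell$.

Among the points at distance at least one from $\partial D$ we choose two kinds of sites:

- The *switches* $x_1,\dots,x_n$ are the points of $\lambda\mathbb Z^d+(\frac12,\dots,\frac12)$. Thus $n\asymp\ell^{-d}$.
- The *pins* $y_j$ are the points of $\mathbb Z^d$ in case (I). There are no pins in case (II).

Near each switch the control will be able to sit at either bound. The interaction between switches is damped by the pins in case (I) and by the tracking term in case (II).

Let $\Sigma$ be the set of points of $D$ within distance $s$ of $\partial D$ or of a site. Choose $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and derivatives bounded independently of $\ell$, such that $\chi=1$ outside $\Sigma$ and $\chi=0$ within distance $s/2$ of the sites. Let $\eta\ge0$ be smooth, supported in $B(0,1)$ and positive on $\overline{B(0,1/2)}$, with $\int\eta^2=1$. Write $\eta_t=t^{-d/2}\eta(\cdot/t)$ and put

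$$\zeta_0=\sqrt T\sum_j\eta_{s/2}(\cdot-y_j),\qquad\zeta_i=\frac m\beta\,\eta_\delta^2(\cdot-x_i),\qquad\zeta=\zeta_0+\sum_{i=1}^n\zeta_i .$$

Then $\chi\zeta=0$. For amplitudes $A_1,A_2>0$ define

$$f=A_1(-\Delta+\ell^2q_d)\chi,\qquad u_d=A_1\ell^2\chi-A_2(-\Delta+\ell^2q_d)\zeta,\qquad\alpha=A_1A_2\ell^6.\tag{6.1}$$

Let $\nu=A_1\ell^2/A_2$. We assume $\nu\le1$ in case (I) and $\nu=1$ in case (II). With

$$q=q_d+p,\qquad u=A_1\ell^2(\chi+\ell^2v),\qquad z=A_2\ell^2(\zeta+\ell^2\psi),$$

the optimality system becomes the following system for $v,\psi\in H:=H^2(D)\cap H_0^1(D)$:

$$\begin{gathered}-\Delta v+\ell^2qv=-\chi p,\qquad-\Delta\psi+\ell^2q\psi=\nu v-\zeta p,\\ p=P_{[-\beta,\beta]}(\chi\psi+\zeta v+\ell^2v\psi).\end{gathered}\tag{6.2}$$

We compare it with the linear operator

$$\mathcal L(v,\psi)=\big(-\Delta v+\psi,\ \Delta\psi+(\nu-\zeta_0^2)v\big),$$

using the norms $[w]_t=\sup_x\|w\|_{L^t(D\cap B(x,1))}$ and $|||(v,\psi)|||=\|v\|_\infty+[\psi]_{5/2}$.

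Fix $\phi\in C_c^\infty(B(0,1/4))$ with $\phi=1$ on $B(0,1/8)$, and set $T=\|\Delta\phi\|^2+\|\phi\|^2+1$.

**Lemma 6.2.** *There are $s_0,\gamma,c_1,C_1>0$, depending only on $\Omega$, such that the following holds in both cases for $s\le s_0$ and small $\ell$. The operator $\mathcal L\colon H\times H\to L^2(D)^2$ is invertible, and*

$$|||\mathcal L^{-1}(g_1,g_2)|||\le C_1\big([g_1]_2+[g_2]_1\big).\tag{6.3}$$

*The first component $v_i$ of $\mathcal L^{-1}(0,\eta_\delta^2(\cdot-x_i))$ satisfies*

$$|v_i(x)|\le C_1e^{-c_1|x-x_i|}\ \text{ on }D,\qquad v_i\ge4\gamma\ \text{ on }B(x_i,\delta).\tag{6.4}$$

We postpone the proof to the Appendix.

### 6.2. Proof of Theorem 6.1

We fix the parameters in the order $\lambda,s,m,\delta$, and then take $\ell$ small.

*Step 1: one stationary control for each sign vector.* For $\sigma\in\{-1,1\}^n$ let

$$(v_\sigma,\psi_\sigma)=\mathcal L^{-1}\Big(0,\ \beta\sum_{i=1}^n\sigma_i\zeta_i\Big).$$

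This pair has norm at most $C_1m$. By (6.4) we can fix $\lambda$ so that $\sigma_iv_\sigma\ge3\gamma m$ on $B(x_i,\delta)$ for all $i$ and $\sigma$. Let $\mathcal C\subset C(\bar D)\times L^{5/2}(D)$ be the closed $|||\cdot|||$-ball of radius $\gamma m$ around $(v_\sigma,\psi_\sigma)$. Its elements satisfy

$$|||(v,\psi)|||\le(C_1+\gamma)m,\qquad\sigma_iv\ge2\gamma m\ \text{ on }B(x_i,\delta).\tag{6.5}$$

With $p$ and $q$ regarded as functions of $(v,\psi)$, system (6.2) reads $(v,\psi)=\mathcal L^{-1}(g_1,g_2)$, where

$$g_1=\psi-\chi p-\ell^2qv,\qquad g_2=\zeta p-\zeta_0^2v+\ell^2q\psi .$$

We claim that on $\mathcal C$

$$[g_1]_2+\Big[g_2-\beta\sum_i\sigma_i\zeta_i\Big]_1\le\frac{\gamma m}{C_1}.\tag{6.6}$$

Deleting the terms with a factor $\ell^2$ from $p,g_1,g_2$ changes the left side by $O(\ell^2)$. As $\ell$ is chosen last, it suffices to bound the left side by $\gamma m/(2C_1)$ without them.

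Since $\chi\zeta=0$, we then have $|g_1|\le|\psi|$, and $g_1=0$ outside $\Sigma\cup\{|\psi|>\beta\}$. By Chebyshev's inequality, this set meets each unit ball in measure at most $C(s+m^{5/2})$. Hölder's inequality gives

$$[g_1]_2\le Cm(s+m^{5/2})^{1/10}\le\frac{\gamma m}{4C_1}$$

for small $s$ and $m$.

Having fixed $s$, we decrease $m$ so that $|\zeta_0v|\le\beta$. Then $p=\zeta_0v$ and $g_2=0$ on the support of $\zeta_0$. On $B(x_i,\delta)$, (6.5) gives $p=\sigma_i\beta$ wherever $\zeta_i\ge\beta/(2\gamma m)$. The second term in (6.6) is thus at most $C\delta^d/m$, which is at most $\gamma m/(4C_1)$ for small $\delta$. This proves (6.6).

By (6.3), the fixed point map sends $\mathcal C$ into itself. It is continuous, and it is compact because its image is bounded in $H\times H$. Schauder's theorem yields a solution of (6.2) in $\mathcal C$, and hence a stationary control $q_\sigma$.

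*Step 2: separation.* For small $\delta$ and $\ell$ we have $q_\sigma=q_d+\sigma_i\beta$ on $B(x_i,\delta/2)$. Here we use that $\psi$ is bounded independently of $\ell$: the Dirichlet Green function of $-\Delta+1$ is dominated by its whole-space kernel, so $\|\psi\|_\infty\le C([\psi]_2+[\Delta\psi]_2)$, and (6.2) bounds the right side. It follows that

$$\|q_\sigma-q_{\sigma'}\|_{L^2(\Omega)}^2\ge c\,\ell^d\,\#\{i:\sigma_i\ne\sigma_i'\}.$$

By the Gilbert–Varshamov bound, for $n\ge8$ there are at least $2^{n/8}$ sign vectors any two of which differ in at least $n/8$ places. Their controls have pairwise distances at least some $\varepsilon_0>0$.

*Step 3: local optimality in case (II).* Let $q_\sigma+\tilde p\in Q_{\rm ad}$ have the state $u+A_1\ell^4\tilde v$. By (2.2) and $\nu=1$,

$$\frac{j(q_\sigma+\tilde p)-j(q_\sigma)}{\alpha\ell^d}=\tfrac12\|\tilde v\|^2+\tfrac12\|\tilde p\|^2+\int|\tilde g||\tilde p|-\int(\zeta+\ell^2\psi)\tilde p\tilde v,\tag{6.7}$$

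where $\tilde g=p-\chi\psi-\zeta v-\ell^2v\psi$.

On $\Gamma=\{\zeta\ge2\beta/(\gamma m)\}$, (6.5) gives $|\tilde g|\ge\gamma m\zeta$ for small $\ell$. If $\|\tilde p\|$ is small enough, depending on $\ell$, then $\|\tilde v\|_\infty\le\gamma m$ by Proposition 2.2. The third term in (6.7) then dominates $\int_\Gamma\zeta|\tilde p\tilde v|$.

The equation $-\Delta\tilde v+\ell^2(q_\sigma+\tilde p)\tilde v=-(\chi+\ell^2v)\tilde p$ and interior regularity give

$$\sum_i\|\tilde v\|_{L^\infty(B(x_i,1/2))}^2\le C\big(\|\tilde v\|^2+\|\tilde p\|^2\big).$$

Hence

$$\int_{D\setminus\Gamma}\zeta|\tilde p\tilde v|+\ell^2\int|\psi\tilde p\tilde v|\le\big(Cm^{-1}\delta^{d/2}+\ell^2\|\psi\|_\infty\big)\big(\|\tilde v\|^2+\|\tilde p\|^2\big).$$

For small $\delta$ and $\ell$, the right side of (6.7) is therefore at least $\frac14\|\tilde p\|^2$. This is the asserted growth.

*Step 4: the index in case (I).* The triple $v=\psi=p=0$ solves (6.2), so $q_d$ is stationary with $g=0$. For a pin $y_j$ put

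$$v=\phi(x-y_j)\cosh\big(\ell\sqrt{q_d}\,(x-y_j)_1\big),\qquad p=(\Delta-\ell^2q_d)v+\zeta_0v .$$

The first summand of $p$ is supported where $\chi=1$ and $\zeta=0$. Hence $(-\Delta+\ell^2q_d)v=-\chi p$, which is the linearized state equation. By (2.1),

$$\frac{j''(q_d)(p,p)}{\alpha\ell^d}=\nu\|v\|^2+\|(\Delta-\ell^2q_d)v\|^2-\|\zeta_0v\|^2\le-1+O(\ell^2).$$

Different pins give pairs $(p,v)$ with disjoint supports. The index is thus at least the number of pins, which is at least $c\ell^{-d}$.

*Step 5: choice of the amplitudes.* For all the controls above,
$$u-u_d=A_2\big(\ell^2\nu v-\Delta\zeta+\ell^2q_d\zeta\big).$$
So there is a constant $C_2$, common to both cases, such that in $L^2(\Omega)$

$$\|f\|\le C_2A_1,\qquad\|u_d\|\le C_2A_2,\qquad\|u-u_d\|\le C_2A_2 .$$

Given $F,\rho,\alpha$, choose $A_1=F/C_2$, $A_2=\rho/C_2$ and $\ell^6=C_2^2/\Lambda$. Then (6.1) reproduces $\alpha$, and $\nu^3=C_2^2\alpha F^2/\rho^4$. With $c_0=C_2^{-2}$, the hypotheses of (I) and (II) are exactly $\nu\le1$ and $\nu=1$. Finally, $\ell$ is small for $\Lambda\ge\Lambda_0$, and $\ell^{-d}\asymp\Lambda^{d/6}$. ∎

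**Remark 6.3.** Consider all data with $\|f\|,\|u_d\|\le1$ and $q_d=(a+b)/2$, and let $\alpha\to0$. By Corollary 5.2 and Theorem 6.1(I), the largest possible index has exact order $\alpha^{-d/6}$. The largest possible number of $\varepsilon_0$-separated stationary controls lies between

$$\exp(c\alpha^{-d/6})\quad\text{and}\quad\exp(C\alpha^{-d/6}|\log\alpha|).$$

For local solutions, the exponent is sharp in terms of $\Lambda$. In terms of $\alpha$ alone, Theorem 6.1(II) with $F=1$ gives only the lower bound $\exp(c\alpha^{-d/8})$. We have not closed this gap, and we do not know whether the factor $\log\Lambda$ in Corollary 5.2(ii) is needed.

## 7. Appendix

*Proof of Lemma 6.2.* Equip $H$ with the $H^2$-norm. The sets $D\cap B(x,R)$, for $x\in D$ and fixed $R\ge1$, are convex and contain balls of a fixed radius. The Sobolev and Bramble–Hilbert constants below are therefore independent of $\ell$. By scaling from $\Omega$, we have $\|\nabla^2v\|\le C\|\Delta v\|$ on $H$.

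Define

$$B(v,w)=(\Delta v,\Delta w)+((\nu-\zeta_0^2)v,w).$$

This form is bounded on $H$ uniformly in $s$ and $\ell$, because $[\zeta_0^2]_1\le C$. Since $\Delta\colon H\to L^2(D)$ is bijective, $\mathcal L(v,\psi)=(g_1,g_2)$ is equivalent to

$$\psi=\Delta v+g_1,\qquad B(v,w)=(g_2,w)-(g_1,\Delta w)\quad\forall w\in H.\tag{7.1}$$

*Invertibility.* Write $H=H_+\oplus H_-$, where $H_+$ consists of the functions vanishing at all pins and $H_-$ is spanned by the functions $\phi(\cdot-y_j)$. By the choice of $T$, we have $B(v,v)\le-c\|v\|_H^2$ on $H_-$.

We claim that $B(v,v)\ge c\|v\|_H^2$ on $H_+$. In case (II) this is clear, since $\nu=1$ and $\zeta_0=0$. In case (I), convexity provides $R$ such that, for small $\ell$, every $D\cap B(x,R)$ with $x\in D$ contains a unit cube all of whose vertices are pins. The Bramble–Hilbert lemma on these sets gives $\|v\|_H\le C\|\nabla^2v\|$ on $H_+$. The embedding $H^2\hookrightarrow C^{0,1/2}$ gives $\|\zeta_0v\|^2\le Cs\|v\|_H^2$ on $H_+$. The claim follows for $s\le s_0$.

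For $v=v_++v_-$ we obtain

$$B(v,v_+-v_-)=B(v_+,v_+)-B(v_-,v_-)\ge c\big(\|v_+\|_H^2+\|v_-\|_H^2\big).\tag{7.2}$$

Thus the symmetric form $B$ satisfies a uniform inf-sup condition, and (7.1) is uniquely solvable.

*Weighted estimates.* Let $\Theta(x)=\exp\big(\pm c_1\sqrt{1+|x-x_0|^2}\big)$ with $c_1\le1$. Then

$$|B(\Theta v,w)-B(v,\Theta w)|\le Cc_1\|\Theta v\|_H\|w\|_H .$$

For small $c_1$ it follows that $\|\Theta v\|_H\le C\sup_{\|w\|_H=1}B(v,\Theta w)$.

With the plus sign and $x_0=x_i$ we get $\|\Theta v_i\|_H\le C$, which implies the decay in (6.4). With the minus sign and arbitrary $x_0$, (7.1) gives

$$\|v\|_\infty+[\psi]_2\le C\big([g_1]_2+[g_2]_1\big).$$

The function $(-\Delta+1)\psi=\psi+(\nu-\zeta_0^2)v-g_2$ obeys the same bound in the norm $[\cdot]_1$. The Dirichlet Green function of $-\Delta+1$ is dominated by the whole-space kernel, which decays exponentially and belongs to $L^{5/2}$. Young's inequality for convolutions now gives (6.3).

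*Positivity.* Let $H_-^\perp$ be the $B$-orthogonal complement of $H_-$. For $v\in H_-^\perp$ we have $B(v,v)=B(v,v_+-v_-)$, so $B$ is positive definite on $H_-^\perp$ by (7.2).

The ball $B(x_i,1/4)$ is disjoint from the supports of the functions in $H_-$. Hence $v_i$ and $\phi_i=\phi(\cdot-x_i)$ belong to $H_-^\perp$, and $B(v_i,\phi_i)=1$. The Cauchy–Schwarz inequality gives

$$\int\eta_\delta^2(\cdot-x_i)\,v_i=B(v_i,v_i)\ge\frac1{B(\phi_i,\phi_i)}\ge\frac1T=:5\gamma .$$

The oscillation of $v_i$ on $B(x_i,\delta)$ is at most $C\delta^{1/2}$. This is at most $\gamma$ after decreasing $s_0$, which completes the proof of (6.4). ∎
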